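\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Maas}{\mathcal{M}}
\newcommand{\Resis}{\mathcal{R}}
\newcommand{\Prob}{\mathscr{P}}
\newcommand{\Flows}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vol}{\mathrm{Vol}_w(G)}
\newcommand{\Len}{\operatorname{Len}}
\newcommand{\zi}{z^{\mathrm{init}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Piecewise Linearization and\\ Optimal Transport on Graphs in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robertson, Wan, and Cloninger showed that Maas's discrete transportation distance on a weighted graph linearizes to a resistance distance, and proposed the latter as a cheap substitute. We ask how much computation the substitution saves. At any fixed accuracy, the saving is at most a subpolynomial factor. Our main result is a deterministic algorithm which, on any connected graph with $m$ edges and polynomially bounded data, computes the nonlinear distance to relative error $\varepsilon$, together with a nearly shortest curve, in time $(m\varepsilon^{-2})^{1+o(1)}$. The measures need not be close to each other or positive, and nothing is assumed about degrees or curvature. The proof has two parts. First, the linearization at one well-chosen reference measure gives the distance up to an absolute constant factor, and $k$ linearizations give it up to relative error $O(\log k/k)$, uniformly over all graphs and measures. Second, the reference measures can be found by solving a network flow problem whose cost couples triples of arcs. We solve a general class of such nonseparable flow problems in almost-linear time.
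\end{abstract}

\section{Introduction}

A linearized transportation distance gives up accuracy in exchange for speed. In the continuum, for instance, replacing the $2$-Wasserstein distance from a reference measure $\sigma$ by a weighted negative Sobolev norm reduces a nonlinear problem to one elliptic equation. One always has
\begin{equation}\label{eq:peyre}
 \mathcal W_2(\sigma,\nu)\le 2\,\|\nu-\sigma\|_{\dot H^{-1}(\sigma)},
\end{equation}
whereas the standard estimates in the other direction assume bounds on densities and curvature~\cite{Loeper,Peyre}. Robertson, Wan, and Cloninger~\cite{RWC} developed such a linearization on graphs and quantified the accuracy that is lost. This paper concerns the speed that is gained.

Let $G=(V,E,w)$ be a connected graph with $m\ge1$ edges and positive edge weights. Write $\mathrm d_x=\sum_{y\sim x}w_{xy}$ and $\Vol=\sum_x\mathrm d_x$, and let $\pi(x)=\mathrm d_x/\Vol$ be the stationary distribution. Let $\Prob(V)$ be the probability simplex, $\Prob_\star(V)$ its interior, $\mathcal H$ its affine hull, and $\R^V_0$ the space of vectors with sum zero. Using the logarithmic mean $\theta(a,b)=\int_0^1a^{1-\lambda}b^\lambda\,d\lambda$, we attach to every positive vector $\sigma$ the weights and the norm
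\[
 w^{(\sigma)}_{xy}:=w_{xy}\,\theta\!\left(\frac{\sigma(x)}{\pi(x)},\frac{\sigma(y)}{\pi(y)}\right),
 \qquad
 \|h\|_\sigma^2:=h^\top L_{w^{(\sigma)}}^\dagger h,\quad h\in\R^V_0 .
\]
Here $L_{w^{(\sigma)}}$ is the Laplacian with weights $w^{(\sigma)}$ and $\dagger$ denotes the pseudoinverse. If $B$ is an oriented incidence matrix of $G$, the Thomson and Dirichlet principles (see~\cite[Sec.~3.1]{RWC}) read
\begin{equation}\label{eq:thomson}
 \|h\|_\sigma^2=\min_{BJ=h}\ \sum_{e\in E}\frac{J(e)^2}{w_e^{(\sigma)}}
 =\max_{\psi\in\R^V}\ \bigl(2\psi^\top h-\psi^\top L_{w^{(\sigma)}}\psi\bigr).
\end{equation}

\begin{definition}[Discrete transportation distance~\cite{Maas}]
For $\mu,\nu\in\Prob_\star(V)$, set
\[
 \Maas(\mu,\nu)^2:=\inf\int_0^1\|\dot\rho_t\|_{\rho_t}^2\,dt,
\]
where the infimum is over $\mathcal C^1$ curves in $\Prob_\star(V)$ from $\mu$ to $\nu$.
\end{definition}

Our normalization is that of~\cite{RWC}. The function $\Maas$ is the Riemannian distance for the length $\Len(\rho)=\int\|\dot\rho_t\|_{\rho_t}dt$. It extends continuously to a metric on $\Prob(V)$~\cite[Theorem~2.4]{EM}, which we also denote by $\Maas$. In particular, $\Maas(\mu,\nu)\le\Len(\rho)$ for every interior curve whose ends tend to $\mu$ and $\nu$.

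The main theorem of~\cite{RWC} states that $\Maas(\sigma,\sigma+th)^2=(1+O(|t|))\,t^2\|h\|_\sigma^2$ for $\|h\|_2\le1$ and small $t$, with constants depending on $G$ and $\sigma$. For $\sigma=\pi$ the quadratic form is the resistance distance $\Resis(\mu,\nu)=\|\mu-\nu\|_\pi^2$, which is recommended there as a more tractable surrogate for $\Maas^2$. It requires just one Laplacian solve, and hence nearly linear time~\cite{ST}. We therefore ask: \emph{how many resistance computations is one transportation distance worth?}

\paragraph{Main contribution.}
At any fixed accuracy, the answer is at most $m^{o(1)}$. Throughout, running time counts operations on real numbers, with $\exp$ and $\log$ at unit cost.

\begin{theorem}[The transportation distance in almost-linear time]\label{thm:main}
Fix $D\ge1$ and write $U=(2m)^D$. There is a deterministic algorithm with the following guarantee. It is given a connected graph with $m$ edges and weights $1\le w_e\le U$, measures $\mu,\nu\in\Prob(V)$ with $\|\mu-\nu\|_\infty\ge1/U$, and $0<\varepsilon\le1$. In time
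\[
 (m\,\varepsilon^{-2})^{1+o(1)}
\]
it returns a number $\widehat M$ and a polynomial curve $(\rho_t)_{t\in[0,1]}$ in $\Prob(V)$ from $\mu$ to $\nu$ such that
\[
 \Maas(\mu,\nu)\le\Len(\rho)\le\widehat M\le(1+\varepsilon)\,\Maas(\mu,\nu).
\]
The term $o(1)$ tends to zero as $m/\varepsilon\to\infty$, at a rate depending only on $D$.
\end{theorem}

The proof is in Section~\ref{sec:computation}. The hypotheses only restrict the numerical range of the input; for example, $\mu$ and $\nu$ may be Dirac masses. To our knowledge, no polynomial running time bound for approximating $\Maas$ has been published.

This is a statement about asymptotic complexity. The subpolynomial factor is inherited from~\cite{CKLMP} and is large. Moreover, the dependence on $1/\varepsilon$ is polynomial, whereas for $\Resis$ it is logarithmic.

\paragraph{Second contribution.}
The geometric ingredient is that the number of linearizations needed to recover $\Maas$ does not depend on the graph. Cutting a geodesic into $2k$ equal pieces expresses $\Maas^2$ as $2k$ times a sum of squared distances. We linearize each consecutive pair of pieces at their common point.

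\begin{definition}[Resistance distance with $k$ references]\label{def:chain}
A \emph{$k$-chain} from $\mu$ to $\nu$ consists of reference measures $\sigma_1,\dots,\sigma_k\in\Prob_\star(V)$ and points $\mu=\xi_0,\xi_1,\dots,\xi_k=\nu$ in $\mathcal H$. Its \emph{increments} are $h_j^-=\sigma_j-\xi_{j-1}$ and $h_j^+=\xi_j-\sigma_j$, and its \emph{cost} is
\[
 2k\sum_{j=1}^k\Bigl(\|h_j^-\|_{\sigma_j}^2+\|h_j^+\|_{\sigma_j}^2\Bigr).
\]
The infimum of the costs is denoted by $\Resis_k(\mu,\nu)$.
\end{definition}

Put $\sigma_0=\mu$, $\sigma_{k+1}=\nu$, and $\beta_{j,r}(t)=\binom rjt^j(1-t)^{r-j}$. The \emph{B\'ezier curve} of the chain is $\rho_t=\sum_{j=0}^{k+1}\beta_{j,k+1}(t)\sigma_j$.

\begin{theorem}[Piecewise linearization]\label{thm:chains}
For every connected graph, all $\mu,\nu\in\Prob(V)$, and all $k\ge1$,
\[
 \left(1+\frac{13+6\log k}{k}\right)^{-1}\Maas(\mu,\nu)^2\le\Resis_k(\mu,\nu)\le\left(1+\frac{1+\log k}{k}\right)\Maas(\mu,\nu)^2 .
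\]
The B\'ezier curve of any $k$-chain has squared length at most $1+(13+6\log k)/k$ times the cost of the chain. For a single reference measure,
\begin{equation}\label{eq:one}
 \frac18\,\Maas(\mu,\nu)^2\le\inf_{\sigma\in\Prob_\star(V)}\Bigl(\|\mu-\sigma\|_\sigma^2+\|\nu-\sigma\|_\sigma^2\Bigr)\le\frac23\,\Maas(\mu,\nu)^2 .
\end{equation}
\end{theorem}

Thus the local linearization of~\cite{RWC} becomes global, up to absolute constants, when the reference measure may depend on the pair. We prove Theorem~\ref{thm:chains} in Section~\ref{sec:chains}. There we also show that its rate cannot be improved by more than the logarithm.

\paragraph{Third contribution.}
A chain is a flow in a space-time network, with the reference measures flowing in the time direction. The resistance of a spatial arc depends on the flow through two temporal arcs. The cost is therefore not a sum over arcs, and the almost-linear time theorem for separable convex flows~\cite{CKLPPS} does not apply. We extend that method to costs that couple arbitrary small groups of arcs.

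For a positive vector $z$ and a vector $\Delta$ of the same size, write $|\Delta|_z=\max_a|\Delta_a|/z_a$.

\begin{definition}[Regular cost]\label{def:regular}
Let $K\ge1$ and $0<\delta\le1$. A positive $\mathcal C^2$ function $f$ of at most $K$ positive variables is \emph{$(K,\delta)$-regular} if, for all $z$ and $\Delta$,
\[
 |\nabla f(z)^\top\Delta|\le Kf(z)|\Delta|_z,\qquad
 \frac\delta K f(z)|\Delta|_z^2\le\Delta^\top\nabla^2f(z)\Delta\le Kf(z)|\Delta|_z^2 .
\]
\end{definition}

\begin{theorem}[Flows with coupled convex costs]\label{thm:flows}
Fix $K,D\ge1$. Consider a directed multigraph whose $N$ arcs are partitioned into blocks $b$. Let $F(z)=\sum_bf_b(z_b)$, where each $f_b$ is $(K,\delta)$-regular and $f_b,\nabla f_b$ can be evaluated in constant time. Let $\zi$ be a given strictly positive flow, and let $\Flows$ be the set of strictly positive flows that differ from it by a circulation. Suppose that a number $2\le R\le N^D$ is given such that $\delta\ge R^{-1}$, $R^{-1}\le F(\zi)\le R$, and
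\begin{equation}\label{eq:box}
 \{z\in\Flows: F(z)\le2F(\zi)\}\subseteq[R^{-1},R]^N .
\end{equation}
Then a flow $z\in\Flows$ with $F(z)\le\inf_{\Flows}F+R^{-1}$ can be computed deterministically in time $N^{1+o(1)}/\delta$.
\end{theorem}

Theorem~\ref{thm:flows} is proved in Section~\ref{sec:flows}. Its one external ingredient is the dynamic min-ratio cycle data structure of Chen, Kyng, Liu, Meierhans, and Probst Gutenberg~\cite{CKLMP}.

\subsection{Related work}

Dynamical transport metrics on graphs originate in~\cite{Maas,Mielke,CHLZ}. The closest work on computing $\Maas$ is by Erbar, Rumpf, Schmitzer, and Simon~\cite{ERSS}. They discretize in time, prove $\Gamma$-convergence for a fixed graph and fixed endpoints, and solve the discrete problem by proximal splitting. Gentile and Murphy~\cite{GM} build on that scheme to compute barycenters. Other approaches use cone programming for the harmonic mean~\cite{SRGB} or Newton's method for the discretized geodesic equations~\cite{CCDZ}. Resistance and discrete transport are also linked in~\cite{SS}, from a thermodynamic viewpoint.

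Definition~\ref{def:chain} is a staggered time discretization in the spirit of~\cite{PPO}. In the continuum, convergence of related schemes is studied in~\cite{Lavenant}, and rates are given in~\cite{NT,IL}. Our application needs a \emph{relative} error bound that is uniform in the underlying space. Averaging a curve in time and invoking convexity of the action is a standard device~\cite[Lemma~2.9]{EM}. Our two averaging steps compose to the genuine Bernstein--Durrmeyer operator of approximation theory~\cite{GS}. The left inequality in~\eqref{eq:one} follows Peyr\'e's proof of~\eqref{eq:peyre}.

Descending a barrier potential along approximate min-ratio cycles, with lazily updated lengths and gradients, is the method of Chen, Kyng, Liu, Peng, Probst Gutenberg, and Sachdeva~\cite{CKLPPS}. The data structure of~\cite{CKLMP} permits arbitrary adaptive updates; see~\cite{KMPS} for a recent simplification. Chen, Graur, and Sidford~\cite{CGS} treat costs that couple several commodities on one arc, by optimizing one commodity at a time. Here the coupled arcs belong to a single flow, so the feasible set has no such product structure. Perturbing exponents to gain convexity, as they also do, is a familiar idea, and so is the use of Hessians that are stable on boxes~\cite{CMTV}. What we add is that separability can be replaced by Definition~\ref{def:regular}, and that the transport action satisfies this definition after a negligible perturbation.

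\subsection{Organization}

Section~\ref{sec:computation} deduces Theorem~\ref{thm:main} from Theorems~\ref{thm:chains} and~\ref{thm:flows}. Section~\ref{sec:chains} proves Theorem~\ref{thm:chains} and treats the example of paths. Section~\ref{sec:flows} proves Theorem~\ref{thm:flows}. The last two sections are independent of each other and of Section~\ref{sec:computation}.

\section{Computation of the discrete transportation distance}\label{sec:computation}

We first express $\Resis_k$ as a flow problem and then perturb its cost to make it regular. The last subsection chooses the parameters and proves Theorem~\ref{thm:main}.

\subsection{The space-time network}

Start with nodes $(x,i)$ for $x\in V$ and $0\le i\le k$. For $x\in V$ and $1\le j\le k$, add a directed path $P_{x,j}$ from $(x,j-1)$ to $(x,j)$ through new nodes. This path has four arcs for each edge of $G$ at $x$.

For each $1\le j\le k$, each $i\in\{j-1,j\}$, and each ordered pair $(x,y)$ of adjacent vertices, add a \emph{spatial arc} from $(x,i)$ to $(y,i)$ with label $(j,i)$. Form a block from this arc, one arc of $P_{x,j}$, and one arc of $P_{y,j}$, in such a way that every path arc is used exactly once. There are $4mk$ blocks and $N=12mk$ arcs.

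Let $\Flows$ be the set of strictly positive flows with net outflow $\mu(x)$ at $(x,0)$, net inflow $\nu(x)$ at $(x,k)$, and conservation elsewhere. Within a block $b$, denote the three flow values by $z_0,z_1,z_2$, in the order just listed. Define
\[
 c_b:=w_{xy}\,\theta\!\left(\frac{z_1}{\pi(x)},\frac{z_2}{\pi(y)}\right),
 \qquad F_0(z):=\sum_b\frac{2k\,z_0^2}{c_b}.
\]
Since $\theta$ is concave, $F_0$ is convex.

\begin{lemma}\label{lem:network}
Every $z\in\Flows$ determines, in time $O(N)$, a $k$-chain of cost at most $F_0(z)$, in which $\sigma_j(x)$ is the flow along $P_{x,j}$. Moreover, $\inf_{\Flows}F_0=\Resis_k(\mu,\nu)$.
\end{lemma}

\begin{proof}
By conservation, $z$ has a constant value $\sigma_j(x)>0$ along $P_{x,j}$. Let $h_j^-,h_j^+\in\R_0^V$ be the net inflows along the spatial arcs labelled $(j,j-1)$ and $(j,j)$, respectively. The remaining constraints say that
\[
 \sigma_1=\mu+h_1^-,\qquad \sigma_{j+1}=\sigma_j+h_j^++h_{j+1}^-\quad(1\le j<k),\qquad \nu=\sigma_k+h_k^+ .
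\]
Hence $\sigma_j\in\Prob_\star(V)$, and $\xi_j=\sigma_j+h_j^+$ defines a chain with increments $h_j^\pm$. If two opposite arcs carry $p,q>0$, their net flow satisfies $(p-q)^2\le p^2+q^2$. By~\eqref{eq:thomson}, the chain costs at most $F_0(z)$.

Conversely, given a chain, send $\sigma_j(x)$ along $P_{x,j}$ and route each increment by its minimizing flow in~\eqref{eq:thomson}. On each edge, use the arc that points in the direction of this flow. Adding $\gamma>0$ to every spatial arc gives an element of $\Flows$. Its value under $F_0$ tends to the cost of the chain as $\gamma\to0$.
\end{proof}

\subsection{Regularization of the action}

The function $z_0^2/c_b$ is homogeneous of degree one, so its Hessian is singular and it is not regular for any $\delta$. We remove this degeneracy by changing the exponents slightly. A second term will keep the flows away from zero.

\begin{lemma}\label{lem:regular}
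For $0<\delta\le1/4$ and $\eta>0$, the function
\begin{equation}\label{eq:fb}
 f_b(z_0,z_1,z_2):=\frac{2k\,z_0^2}{c_b^{\,1-3\delta}(z_1z_2)^\delta}+\frac{\eta}{z_0z_1z_2}
\end{equation}
is $(12,\delta)$-regular.
\end{lemma}

\begin{proof}
Regularity is preserved under addition, so we treat the two terms separately. Primes denote derivatives in a fixed direction $\Delta$. Put $v_i=\Delta_i/z_i$ and $u=\max_i|v_i|$.

The second term $f$ satisfies $|f'|/f\le3u$ and
\[
 f''/f=\Bigl(\sum_iv_i\Bigr)^2+\sum_iv_i^2\in[u^2,12u^2].
\]

Now let $f$ be the first term and write $c=c_b$. The function $c$ is a positive mixture of the functions $g=z_1^{1-\lambda}z_2^\lambda$, $0\le\lambda\le1$. For these, $g'/g=(1-\lambda)v_1+\lambda v_2$ and $g''/g=-\lambda(1-\lambda)(v_1-v_2)^2$. Therefore
\[
 |c'/c|\le u,\qquad -u^2\le c''/c\le0 .
\]
Let $Y$ be a random variable taking the values $c'/c,\ v_1,\ v_2,\ 0$ with probabilities $1-3\delta,\ \delta,\ \delta,\ \delta$. Then
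\[
 (\log f)'=2v_0-\E Y,\qquad(\log f)''=-2v_0^2+\E Y^2-(1-3\delta)\,c''/c,
\]
and consequently
\[
 f''/f=2(v_0-\E Y)^2+\operatorname{Var}Y-(1-3\delta)\,c''/c .
\]
Since $|Y|\le u$, we get $|f'|/f\le3u$ and $f''/f\le10u^2$. For the lower bound, note that
\[
 \operatorname{Var}Y\ge\delta\bigl[(v_1-\E Y)^2+(v_2-\E Y)^2+(\E Y)^2\bigr].
\]
Thus $f''/f\ge\delta[(v_i-\E Y)^2+(\E Y)^2]\ge\delta v_i^2/2$ for each $i\in\{0,1,2\}$.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Maas=\Maas(\mu,\nu)$. We obtain the approximation factor $e^{4\varepsilon}$; running the algorithm with $\varepsilon/8$ then gives the theorem. Let $k$ be the least positive integer with $(13+6\log k)/k\le\varepsilon$, so that $1/\varepsilon\le k=O(\varepsilon^{-1}\log(2/\varepsilon))$. Build the network above and set
\[
 \Lambda:=NU^2\,\Vol,\qquad \delta:=\frac{\varepsilon}{60\log\Lambda},\qquad\eta:=\Lambda^{-14},\qquad R:=\Lambda^{20}.
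\]
Then $\Lambda\ge24$ and $R=N^{O(D)}$. Let $F=\sum_bf_b$, with $f_b$ as in~\eqref{eq:fb}.

\emph{A lower bound on the distance.} For $\sigma\in\Prob_\star(V)$, the inequality $\theta(a,b)\le(a+b)/2$ gives $\sum_ew_e^{(\sigma)}\le\Vol$. Testing~\eqref{eq:thomson} with multiples of vertex indicators yields $\|h\|_\infty^2\le\Vol\|h\|_\sigma^2$. Integrating along curves, we find $\Maas^2\ge1/(U^2\Vol)$, whence
\begin{equation}\label{eq:floor}
 \Lambda^{-1}\le\varepsilon\Maas^2 .
\end{equation}

\emph{Comparison of the two costs.} For $z\in\Flows$, in every block we have $z_1,z_2\le1$ and $\min(z_1,z_2)\le c_b\le\Lambda$. The first term of $f_b$ equals $2kz_0^2/c_b$ times $(c_b^3/(z_1z_2))^\delta$. If $z_1,z_2\ge R^{-1}$, then $c_b^3/(z_1z_2)$ lies between $\Lambda^{-60}$ and $\Lambda^{60}$. Hence, for all $z\in\Flows$ with entries at least $R^{-1}$,
\begin{equation}\label{eq:compare}
 e^{-\varepsilon}F_0(z)\le F(z)\le e^{\varepsilon}F_0(z)+\Lambda^{-13}\bigl(\min_az_a\bigr)^{-3}.
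\end{equation}

\emph{The initial flow.} Send $\pi(x)$ along every $P_{x,j}$ and one unit along every spatial arc. Then use a spanning tree of $G$ to move $\mu$ to $\pi$ in layer $0$, and $\pi$ to $\nu$ in layer $k$. This adds at most one unit to any arc. The resulting flow $\zi\in\Flows$ has all entries at least $\Lambda^{-1}$, spatial entries in $[1,2]$, and $c_b=w_{xy}\ge1$. Thus $F_0(\zi)\le32mk^2\le\Lambda^2$, and~\eqref{eq:compare} gives $2F(\zi)\le\Lambda^3$.

On $\Flows$ the first term of $f_b$ is at least $z_0^2/\Lambda$. In particular, $F(\zi)\ge\Lambda^{-1}$. If $z\in\Flows$ and $F(z)\le\Lambda^3$, then in every block $z_0\le\Lambda^2$ and $z_0z_1z_2\ge\Lambda^{-17}$. All entries of $z$ then lie in $[\Lambda^{-19},\Lambda^2]$, which verifies~\eqref{eq:box}.

\emph{Solving the flow problem.} By Lemma~\ref{lem:regular}, Theorem~\ref{thm:flows} applies. In time $N^{1+o(1)}/\delta=(m\varepsilon^{-2})^{1+o(1)}$ it returns $z\in\Flows$ with $F(z)\le\inf F+R^{-1}$. In particular $F(z)\le2F(\zi)$, so~\eqref{eq:compare} holds for $z$.

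To bound $\inf F$, use Lemma~\ref{lem:network} to choose $z'\in\Flows$ with $F_0(z')\le\Resis_k+\Lambda^{-1}$. Put $z''=(1-\Lambda^{-3})z'+\Lambda^{-3}\zi$. Its entries are at least $\Lambda^{-4}$, and convexity gives $F_0(z'')\le\Resis_k+2\Lambda^{-1}$. By~\eqref{eq:compare}, $F(z'')\le e^\varepsilon(\Resis_k+3\Lambda^{-1})$. Theorem~\ref{thm:chains} and~\eqref{eq:floor} now yield
\[
 F_0(z)\le e^\varepsilon F(z)\le e^{2\varepsilon}\bigl(\Resis_k+4\Lambda^{-1}\bigr)\le e^{2\varepsilon}(1+5\varepsilon)\Maas^2\le e^{7\varepsilon}\Maas^2 .
\]

Return $\widehat M=\sqrt{(1+\varepsilon)F_0(z)}$ and the B\'ezier curve $\rho$ of the chain determined by $z$, specified by its control points $\sigma_0,\dots,\sigma_{k+1}$. By Lemma~\ref{lem:network} and Theorem~\ref{thm:chains}, $\Maas\le\Len(\rho)\le\widehat M\le e^{4\varepsilon}\Maas$.
\end{proof}

\section{Piecewise linearization of the transportation distance}\label{sec:chains}

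We pass from curves to chains, and back, by averaging. One convexity inequality reduces both directions to estimates for Bernstein polynomials, in which the graph no longer appears.

\subsection{Averaging of resistance norms}

\begin{lemma}\label{lem:average}
Let $s$ range over an interval, or over a finite set with counting measure. Let $\sigma_s$ be positive vectors, $h_s\in\R_0^V$, and $p_s>0$, with $h_s$ and $p_s\sigma_s$ integrable. If $\sigma\ge\int p_s\sigma_s\,ds$ entrywise, then
\[
 \Bigl\|\int h_s\,ds\Bigr\|_\sigma^2\le\int\frac{\|h_s\|_{\sigma_s}^2}{p_s}\,ds .
\]
\end{lemma}

\begin{proof}
The mean $\theta$ is increasing, concave, and homogeneous of degree one, so $w^{(\sigma)}\ge\int p_sw^{(\sigma_s)}ds$. For any $\psi\in\R^V$, it follows from~\eqref{eq:thomson} that
\[
 2\psi^\top\!\!\int h_s\,ds-\psi^\top L_{w^{(\sigma)}}\psi
 \le\int\bigl(2\psi^\top h_s-p_s\,\psi^\top L_{w^{(\sigma_s)}}\psi\bigr)ds
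 \le\int\frac{\|h_s\|_{\sigma_s}^2}{p_s}\,ds .
\]
Take the maximum over $\psi$.
\end{proof}

The next lemma allows the endpoints to lie on the boundary of the simplex.

\begin{lemma}\label{lem:speed}
Let $\mu,\nu\in\Prob(V)$ and $\gamma>0$. There is a piecewise $\mathcal C^1$ curve $(\rho_s)_{s\in[0,1]}$ from $\mu$ to $\nu$ that lies in $\Prob_\star(V)$ for $0<s<1$ and has speed $\|\dot\rho_s\|_{\rho_s}\le\Maas(\mu,\nu)+\gamma$ almost everywhere.
\end{lemma}

\begin{proof}
For $0<a\le1$, the curve $s\mapsto\mu+as^2(\pi-\mu)$ dominates $as^2\pi$. By Lemma~\ref{lem:average}, its speed is at most $2\sqrt a\,\|\pi-\mu\|_\pi$, which is at most $\gamma$ for small $a$. Follow it for a time $s_0$, and finish with the analogous arc into $\nu$. The two interior endpoints are at distance $\Maas(\mu,\nu)+o(1)$ as $s_0\to0$. Join them in time $1-2s_0$ by a nearly shortest curve of constant speed.
\end{proof}

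\subsection{From curves to chains and back}

\begin{proposition}\label{prop:upper}
For all $k\ge1$, we have $\Resis_k(\mu,\nu)\le(1+(1+\log k)/k)\Maas(\mu,\nu)^2$. Moreover, $\Resis_1(\mu,\nu)\le\frac43\Maas(\mu,\nu)^2$.
\end{proposition}

\begin{proof}
Take a curve as in Lemma~\ref{lem:speed}. For $0\le j\le k+1$, let $T_j=\sum_{i=j}^k\beta_{i,k}$ and $\kappa_j=T_j'$. Then $\kappa_0=\kappa_{k+1}=0$, while $\kappa_j=k\beta_{j-1,k-1}$ is a probability density on $[0,1]$ for $1\le j\le k$. Define
\[
 \sigma_j:=\nu-\int_0^1T_j\dot\rho_s\,ds\quad(0\le j\le k+1),\qquad
 \xi_j:=\sigma_j+\int_0^1\frac{\kappa_j\beta_{j,k}}{\kappa_j+\kappa_{j+1}}\dot\rho_s\,ds\quad(0\le j\le k).
\]
We have $\sigma_0=\xi_0=\mu$ and $\sigma_{k+1}=\xi_k=\nu$. For $1\le j\le k$, integration by parts gives $\sigma_j=\int\kappa_j\rho_s\,ds\in\Prob_\star(V)$. So these points form a chain. Since $T_j-T_{j+1}=\beta_{j,k}$, we also have
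\[
 \sigma_{j+1}-\xi_j=\int_0^1\frac{\kappa_{j+1}\beta_{j,k}}{\kappa_j+\kappa_{j+1}}\dot\rho_s\,ds .
\]
Apply Lemma~\ref{lem:average} with $p_s=\kappa_j(s)$ to both increments at $\sigma_j$, and sum over $j$. The cost of the chain is at most
\[
 (\Maas(\mu,\nu)+\gamma)^2\int_0^1Q(s)\,ds,\qquad Q:=2k\sum_{j=0}^k\frac{\beta_{j,k}^2}{\kappa_j+\kappa_{j+1}} .
\]
For $k=1$ we have $Q(s)=2s^2+2(1-s)^2$, whose integral is $4/3$.

In general, $\kappa_j+\kappa_{j+1}=\beta_{j,k}(s)\bigl(\frac js+\frac{k-j}{1-s}\bigr)$. Let $X$ be binomial with parameters $k,s$. Put $Y=(1-s)X+s(k-X)$, whose mean is $\bar Y=2ks(1-s)$. Then
\[
 Q(s)=\E\frac{\bar Y}{Y}=1+\E\frac{(Y-\bar Y)^2}{Y\bar Y}.
\]
With $s_*=\min(s,1-s)$, we have $Y\ge ks_*\ge\bar Y/2$ and $\operatorname{Var}Y=(1-2s)^2ks(1-s)\le\bar Y/2$. Therefore $Q(s)\le1+\min\{1,1/(2ks_*)\}$, and this bound integrates to $1+(1+\log k)/k$. Let $\gamma\to0$.
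\end{proof}

\begin{proposition}\label{prop:lower}
If a $k$-chain has cost $S$ and B\'ezier curve $\rho$, then $\Len(\rho)^2\le(1+(13+6\log k)/k)\,S$.
\end{proposition}

\begin{proof}
Put $r=k+1$ and $h_0^+=h_{k+1}^-=0$, so that $\sigma_{j+1}-\sigma_j=h_j^++h_{j+1}^-$. Then
\[
 \dot\rho_t=r\sum_{j=0}^k\beta_{j,k}(t)(\sigma_{j+1}-\sigma_j)
 =\sum_{j=1}^k\beta_{j,r}(t)\Bigl(\frac jt\,h_j^-+\frac{r-j}{1-t}\,h_j^+\Bigr).
\]
Since $\rho_t\ge\sum_{j=1}^k\beta_{j,r}(t)\sigma_j$, Lemma~\ref{lem:average} gives, for $0<t<1$,
\begin{equation}\label{eq:bezier}
 \|\dot\rho_t\|_{\rho_t}^2\le2\sum_{j=1}^k\beta_{j,r}(t)\left(\frac{j^2}{t^2}\|h_j^-\|_{\sigma_j}^2+\frac{(r-j)^2}{(1-t)^2}\|h_j^+\|_{\sigma_j}^2\right).
\end{equation}
We integrate this against a weight that vanishes at the endpoints. Set
\[
 \phi(x):=\Bigl(1+\frac3{\max(x,\sqrt x)}\Bigr)^{-1},\qquad\omega(t):=\phi\bigl(r\min(t,1-t)\bigr).
\]
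We claim that
\begin{equation}\label{eq:weight}
 \int_0^1\omega(t)\beta_{j,r}(t)\frac{j^2}{t^2}\,dt\le r,\qquad1\le j\le k .
\end{equation}

The function $j\beta_{j,r}(t)/t=r\beta_{j-1,k}(t)$ is a probability density. Let $Z$ be a random variable such that $Z/r$ has this density. Since $\phi$ is increasing, the left side of~\eqref{eq:weight} is at most $rj\,\E[\phi(Z)/Z]$. Also,
\[
 \frac{\phi(x)}x=\frac1{x+3\min(1,\sqrt x)}\le\frac1{x+3}+\frac{\mathbf 1_{\{x<1\}}}{3\sqrt x}.
\]
For $j\ge2$ we have $\E Z^{-1}=1/(j-1)$. Jensen's inequality for the concave function $y\mapsto y/(1+3y)$ then gives $\E(Z+3)^{-1}\le1/(j+2)$. For $j=1$ the same bound is trivial. The density of $Z$ is $\beta_{j-1,k}(x/r)\le x^{j-1}/(j-1)!$. Hence
\[
 \E\frac{\phi(Z)}Z\le\frac1{j+2}+\frac2{3(2j-1)\,(j-1)!}\le\frac1j .
\]
The last inequality is equivalent to $3(2j-1)\,(j-1)!\ge j(j+2)$. This reads $3\ge3$ for $j=1$ and $9\ge8$ for $j=2$. For $j\ge3$ it follows from $2j-1\ge j+2$ and $3\,(j-1)!\ge j$. This proves~\eqref{eq:weight}.

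The substitution $(t,j)\mapsto(1-t,r-j)$ gives the same bound for the other terms of~\eqref{eq:bezier}. Thus $\int_0^1\omega\|\dot\rho_t\|_{\rho_t}^2dt\le rS/k$. On the other hand,
\[
 \int_0^1\frac{dt}{\omega(t)}=1+\frac6r\int_0^{r/2}\frac{dx}{\max(x,\sqrt x)}=\frac{r+12+6\log(r/2)}r\le\frac{k+13+6\log k}{r}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chains}]
The infimum in~\eqref{eq:one} is $\Resis_1/2$. The two propositions therefore give every assertion except the left inequality there. The segment $(1-t)\mu+t\sigma$ dominates $t\sigma$, so by Lemma~\ref{lem:average} its length is at most $\int_0^1t^{-1/2}dt\,\|\mu-\sigma\|_\sigma=2\|\mu-\sigma\|_\sigma$. The same holds for $\nu$, and so
\[
 \Maas(\mu,\nu)^2\le4\bigl(\|\mu-\sigma\|_\sigma+\|\nu-\sigma\|_\sigma\bigr)^2\le8\bigl(\|\mu-\sigma\|_\sigma^2+\|\nu-\sigma\|_\sigma^2\bigr).\qedhere
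\]
\end{proof}

\subsection{Example: Paths}

On long paths, a number of references of order $1/\varepsilon$ is necessary for $\Resis_k$ to have relative error $\varepsilon$.

\begin{proposition}
Let $G$ be the path on $\{0,\dots,m\}$ with unit weights, and let $\mu,\nu$ be the Dirac masses at $0$ and $m$. Then $\Maas(\mu,\nu)^2\le(1+o(1))\,m$ as $m\to\infty$. If $10k$ divides $m$, then
\[
 \Resis_k(\mu,\nu)\ge\Bigl(1+\frac1{25k}\Bigr)m .
\]
\end{proposition}

\begin{proof}
Let $\Psi(u)=(1+e^{-u})^{-1}$ and $s=\sqrt m$. Define a curve $(\rho_t)_{t\in\R}$ from $\mu$ to $\nu$ by $\rho_t(\{0,\dots,x\})=\Psi((x-t)/s)$ for $0\le x<m$. The flux across $\{x,x+1\}$ is $p_x=\Psi'((x-t)/s)/s$. Since $|\Psi''|\le\Psi'$, both $\rho_t(x)$ and $\rho_t(x+1)$ are at least $e^{-1/s}p_x$. As $\pi\le1/m$, this edge has weight $w^{(\rho_t)}\ge me^{-1/s}p_x$. Therefore
\[
 \|\dot\rho_t\|_{\rho_t}^2\le\frac{e^{1/s}}m\sum_{x=0}^{m-1}p_x
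 \le\frac{e^{2/s}}m\Bigl[\Psi\Bigl(\frac{m-t}s\Bigr)-\Psi\Bigl(-\frac ts\Bigr)\Bigr]
 \le\frac{e^{2/s}}m\,e^{-\operatorname{dist}(t,[0,m])/s}.
\]
It follows that $\Len(\rho)\le e^{1/s}(m+4s)/\sqrt m$, which proves the first claim.

For the second claim, put $\lambda=m/k$ and $u(x)=\max(\lambda/10-x,0)$. Define
\[
 \psi_j(x):=x-j\lambda/2+a_ju(x),\qquad a_0=-\tfrac15,\quad a_1=1,\quad a_j=0\ \ (j\ge2).
\]
Let $\Gamma_j(x)$ be the average of $(\psi_j(y)-\psi_j(x))^2$ over the neighbors $y$ of $x$. Bounding $\theta$ by the arithmetic mean gives $\psi_j^\top L_{w^{(\sigma)}}\psi_j\le m\,\sigma^\top\Gamma_j$. By~\eqref{eq:thomson},
\[
 2k\|h\|_\sigma^2\ge2\psi_j^\top h-\tfrac\lambda2\,\sigma^\top\Gamma_j .
\]
Given a chain, test $h_j^-$ with $\psi_{j-1}$ and $h_j^+$ with $\psi_j$. The terms involving $\xi_j$ telescope, so the cost is at least
\[
 2\psi_k(m)-2\psi_0(0)+\sum_{j=1}^k\sigma_j^\top\Bigl[\lambda+2(a_{j-1}-a_j)u-\tfrac\lambda2(\Gamma_{j-1}+\Gamma_j)\Bigr].
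\]
At each vertex, the bracket is an average of contributions from the incident edges. An edge outside $[0,\lambda/10]$ contributes zero. An edge inside contributes at least $\lambda(1-\frac6{25}-\frac{18}{25})>0$ if $j=1$, at least $\lambda/2$ if $j=2$, and zero otherwise. Hence the cost is at least $2\psi_k(m)-2\psi_0(0)=m+\lambda/25$.
\end{proof}

\section{Network flows with coupled convex costs}\label{sec:flows}

This section proves Theorem~\ref{thm:flows}. The data structure we use sees only a length and a gradient on each arc, and knows nothing about the blocks. Regularity ensures that suitable lengths nevertheless capture the local geometry of the cost.

\subsection{Dynamic min-ratio cycles}

We use the following result in the form that includes maintenance of the flow.

\begin{theorem}[{\cite[Sec.~3]{CKLMP}, with the dynamic trees of \cite[Sec.~3]{CKLPPS}}]\label{thm:ds}
There are $\alpha=N^{o(1)}\ge1$ and a deterministic data structure with the following properties. It is initialized with a directed multigraph on $N$ arcs, lengths $\ell_a>0$, gradients $g_a$, a flow $z$, and parameters $q,\zeta>0$. The numbers $\ell_a^{\pm1},|g_a|,q^{\pm1},\zeta^{\pm1}$ must be at most $N^{O(1)}$ throughout. It supports the following operations, which may be chosen adaptively.
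\begin{itemize}
\item $\textup{\textsc{Read}}(a)$ returns $z_a$.
\item $\textup{\textsc{Set}}(a,\ell,g)$ replaces the length and the gradient of $a$.
\item $\textup{\textsc{Step}}$ has two possible outcomes. It may certify that $g^\top\Delta\ge-q\sum_a\ell_a|\Delta_a|$ for every circulation $\Delta$. Otherwise it adds to $z$ a circulation $\Delta$ with
\[
 g^\top\Delta=-q\zeta/\alpha,\qquad\sum_a\ell_a|\Delta_a|\le\zeta,
\]
and reports a list of arcs. The list contains every arc $a$ whose flow differs by more than $\zeta/\ell_a$ from its value when $a$ was last set or initialized.
\end{itemize}
Suppose that every reported arc is set before the next step. Then $T$ steps report at most $TN^{o(1)}$ arcs in total, and initialization followed by any $T'$ operations takes time $(N+T')N^{o(1)}$.
\end{theorem}

To match this interface with the references, recall that~\cite{CKLMP} maintains an $\alpha$-approximate minimizer of $g^\top\Delta/\sum_a\ell_a|\Delta_a|$ under arbitrary insertions and deletions of arcs. A step adds a multiple of this cycle if its ratio is at most $-q/\alpha$, and certifies otherwise. The cycle is presented by $N^{o(1)}$ arcs and paths in a forest that contains $N^{o(1)}$ copies of each arc. Dynamic trees store the flow and the accumulated weighted change on each copy, and detect large changes. Reading an arc adds up its stored flow. Setting it is a deletion followed by an insertion, with the flow retained and the counters reset.

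\subsection{The barrier potential}

For $\tau>0$, define
\[
 \Phi(z):=\sum_b\Phi_b(z_b),\qquad\Phi_b(z_b):=\frac{f_b(z_b)}\tau-\sum_{a\in b}\log z_a .
\]
For a block $b$ and $a\in b$, define the length and the associated norm
\[
 \ell_a(z_b):=\frac1{z_a}\sqrt{1+\frac{\delta f_b(z_b)}\tau},\qquad[\Delta_b]_{z_b}:=\sum_{a\in b}\ell_a(z_b)|\Delta_a| .
\]

\begin{lemma}\label{lem:local}
Let $C=80K^4$. Fix a block $b$, a positive vector $z\in\R^b$, and $\Delta\in\R^b$.
\begin{enumerate}[label=(\roman*)]
\item If $[\Delta]_z\le1/C$, then $z+\Delta$ is positive and $f_b(z+\Delta)\le\frac43f_b(z)$. Moreover, for $a\in b$,
\[
 \frac12\le\frac{\ell_a(z+\Delta)}{\ell_a(z)}\le2,\qquad
 |\partial_a\Phi_b(z+\Delta)-\partial_a\Phi_b(z)|\le\frac C\delta\,\ell_a(z)\,[\Delta]_z .
\]
\item Whenever $z+\Delta$ is positive,
\[
 \Phi_b(z+\Delta)-\Phi_b(z)-\nabla\Phi_b(z)^\top\Delta\ge\frac{[\Delta]_z}C-1 .
\]
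\end{enumerate}
\end{lemma}

\begin{proof}
Let $r_0=1/(10K)$, and suppose first that $[\Delta]_z\le r_0$. Then $|\Delta|_z\le r_0$. Every point $y$ of the segment $[z,z+\Delta]$ satisfies $0.9\le y_a/z_a\le1.1$ and $|\Delta|_y\le1/(9K)$. The gradient bound in Definition~\ref{def:regular} gives $|\log(f_b(y)/f_b(z))|\le1/9$. Hence $f_b(y)\le\frac43f_b(z)$, and the lengths at $y$ and $z$ agree up to a factor of two.

The Hessian bounds in Definition~\ref{def:regular} give, for all $u\in\R^b$,
\[
 \Bigl(1+\frac{\delta f_b(y)}{K\tau}\Bigr)|u|_y^2\le u^\top\nabla^2\Phi_b(y)u\le K\Bigl(1+\frac{f_b(y)}\tau\Bigr)|u|_y^2 .
\]
Since $|u|_y\le\sum_a|u_a|/y_a\le K|u|_y$, the left side is at least $K^{-3}[u]_y^2$ and the right side is at most $K\delta^{-1}[u]_y^2$. Thus, along the segment,
\begin{equation}\label{eq:hessian}
 \frac{[u]_z^2}{4K^3}\le u^\top\nabla^2\Phi_b(y)u\le\frac{4K}\delta[u]_z^2 .
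\end{equation}
By the Cauchy--Schwarz inequality for this positive form, $|(\nabla^2\Phi_b(y)\Delta)_a|\le4K\delta^{-1}\ell_a(z)[\Delta]_z$. Integrating along the segment proves~(i).

The left side of~(ii) is a nonnegative convex function of $\Delta$ that vanishes at zero. By~\eqref{eq:hessian}, it is at least $r_0^2/(8K^3)=r_0/C$ when $[\Delta]_z=r_0$. By convexity, it is at least $[\Delta]_z/C$ when $[\Delta]_z\ge r_0$. When $[\Delta]_z<r_0$, the right side of~(ii) is negative.
\end{proof}

\subsection{Descent along cycles}

Set
\[
 q:=\frac1{4C},\qquad\zeta:=\frac{q\delta}{4KC\alpha}.
\]
A \emph{phase} with parameter $\tau$ runs as follows. Store a copy $\bar z$ of the current flow $z$. Initialize the data structure with $\ell_a=\ell_a(\bar z_b)$ and $g=\nabla\Phi(\bar z)$. Call \textsc{Step} until it certifies. After each step, for every block $b$ containing a reported arc, read all arcs of $b$ into $\bar z_b$, and then set all their lengths and gradients from the new $\bar z_b$.

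\begin{lemma}\label{lem:phase}
Suppose that a phase starts in $\Flows$. Every step that changes the flow keeps it in $\Flows$, lowers $\Phi$ by at least $q\zeta/(2\alpha)$, and multiplies $F$ by at most $4/3$. When the phase ends, $\Phi(z)\le\Phi(z')+N$ for every $z'\in\Flows$.
\end{lemma}

\begin{proof}
All arcs of a block are set together. Hence, before each step, $\ell_a|z_a-\bar z_a|\le\zeta$ for every arc. Let $y$ be $z$ or, if the step adds $\Delta$, any point of $[z,z+\Delta]$. Then $[y_b-\bar z_b]_{\bar z_b}\le2K\zeta\le1/C$ for every block. By induction $\bar z$ is positive, so Lemma~\ref{lem:local}(i) shows that $y$ is positive and
\begin{equation}\label{eq:stale}
 |\partial_a\Phi(y)-g_a|\le\frac q{2\alpha}\,\ell_a,\qquad\frac12\le\frac{\ell_a(y_b)}{\ell_a}\le2 .
\end{equation}
Integrating along the segment gives
\[
 \Phi(z+\Delta)-\Phi(z)\le g^\top\Delta+\frac q{2\alpha}\sum_a\ell_a|\Delta_a|\le-\frac{q\zeta}{2\alpha}.
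\]
Also $[\Delta_b]_{z_b}\le2\zeta\le1/C$ for every block, so $F(z+\Delta)\le\frac43F(z)$.

Now suppose that the step certifies, and consider the circulation $\Delta=z'-z$. The certificate and~\eqref{eq:stale} give
\[
 \nabla\Phi(z)^\top\Delta\ge-2q\sum_a\ell_a|\Delta_a|\ge-4q\sum_b[\Delta_b]_{z_b}=-\frac1C\sum_b[\Delta_b]_{z_b}.
\]
Summing Lemma~\ref{lem:local}(ii) over the blocks, of which there are at most $N$, yields $\Phi(z')-\Phi(z)\ge-N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flows}]
Call $[R^{-1},R]^N$ \emph{the box}. By~\eqref{eq:box} and compactness, $F$ attains its infimum on $\Flows$ at a point $z^*$ of the box. On the box, $\sum_a\log z_a$ varies by at most $2N\log R$. Put $\Theta=N+2N\log R$. Starting from $\zi$, run successive phases with
\[
 \tau_i=2^{-i}\,\frac{F(\zi)}{4\Theta},\qquad i=0,1,2,\dots,
\]
and stop after the first phase with $\tau_i\Theta\le R^{-1}$. There are $O(\log R)$ phases.

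\emph{All iterates lie in the box.} Suppose that this is true up to the current iterate. Since $\Phi$ decreases within a phase, at any point of phase $i$ so far the value of $F$ exceeds its value at the start of that phase by at most $\tau_i\Theta$. The current iterate therefore satisfies
\[
 F\le F(\zi)+\Theta\sum_{i\ge0}\tau_i=\tfrac32F(\zi).
\]
By Lemma~\ref{lem:phase}, the next iterate satisfies $F\le2F(\zi)$, and it lies in the box by~\eqref{eq:box}.

It follows that $R^{-1}\le\ell_a\le R\sqrt{1+2R/\tau_i}$ and $|g_a|\le R(1+2KR/\tau_i)$ throughout. The numbers $\tau_i^{-1}$ and $\zeta^{-1}$ are at most $N^{O(1)}$, so the size conditions of Theorem~\ref{thm:ds} hold.

\emph{Accuracy.} Apply Lemma~\ref{lem:phase} with $z'=z^*$. At the end of phase $i$,
\begin{equation}\label{eq:gap}
 F(z)\le F(z^*)+\tau_i\Theta .
\end{equation}
For the last phase this is the required accuracy.

\emph{Running time.} At the start of phase $i$ we have $F(z)-F(z^*)\le4\tau_i\Theta$. For $i=0$ this follows from $F\ge0$, and for $i\ge1$ from~\eqref{eq:gap}. Since the iterates stay in the box, $\Phi$ can decrease by at most $5\Theta$ during the phase. By Lemma~\ref{lem:phase}, the number of steps in the phase is at most
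\[
 1+\frac{10\alpha\Theta}{q\zeta}=\frac{N^{1+o(1)}}\delta .
\]
Theorem~\ref{thm:ds} bounds the number of reported arcs by $N^{1+o(1)}/\delta$ as well. Each report causes at most $2K$ further operations and one evaluation of a block cost and its gradient. Thus each phase takes time $N^{1+o(1)}/\delta$, including reading the final flow. Summing over the $O(\log N)$ phases proves the theorem.
\end{proof}

\end{document}
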